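\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Tight $\log^3(1/\eps)$ Bound for the Inexact Interior Point-Proximal Method of Multipliers without its Semi-Norm Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the Interior Point-Proximal Method of Multipliers (IP-PMM) of Pougkakiotis and Gondzio for linear Semi-Definite Programming (SDP). Its known iteration bound is linear in $\log(1/\eps)$, and rests on two safeguards: a condition stated in a semi-norm, and a lower bound on the singular values of the constraint matrix. We remove both, assume only that a KKT point exists, and prove that $O(\log^3(1/\eps))$ iterations suffice, up to a factor polynomial in the matrix order, the initial residual and the initial distance to that point. The exponent $3$ is optimal. For every choice of the parameters there are problems of order three, depending on $\eps$ but with bounded data and solutions, on which permitted Newton errors force $\Omega(\log^3(1/\eps))$ iterations. If the neighbourhood is wide enough, this happens even for a perfectly conditioned constraint matrix. With exact directions, and for an explicit range of parameters, ill-conditioned problems still require $\Omega(\log^{3/2}(1/\eps))$ iterations. Finally, if the semi-norm condition is kept and only the singular value bound is dropped, the method can require $\Omega(1/\eps)$ iterations.
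\end{abstract}

\section{Introduction}

The linear systems solved by an Interior Point Method (IPM) become ill-conditioned near the optimum, and they are singular when the constraints are dependent. A common remedy is to add proximal terms, as in the proximal method of multipliers of Rockafellar \cite{RockALM}. Pougkakiotis and Gondzio combined the two methods into IP-PMM, first for convex quadratic programming \cite{PG21}, and then for linear SDP with inexact Newton directions \cite{PG}. For matrices of order $n$, they bound by $O(n^4\log(1/\eps))$ the number of iterations needed to bring the barrier parameter below $\eps$. Chu, Santos and Udell \cite{CSU} obtained the same bound for inexact IP-PMM in quadratic programming. For related regularized schemes, convergence without a rank assumption is studied in \cite{CG,DGO}, and complexity under metric subregularity in \cite{Laude}.

The analysis in \cite{PG} has two safeguards. The singular values of the constraint matrix must be bounded away from zero, and residuals and errors must be small in a semi-norm adapted from Mizuno and Jarre \cite{MJ}. One would like to remove both. Nearly dependent constraints are a main reason for regularizing, and the complexity of the method for rank-deficient constraints is left open in \cite[Section 5]{PG}. The semi-norm is described in \cite[Section 3]{PG} as needed for polynomial complexity, although implementations do not evaluate it.

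In this paper we determine the price of removing them. Let $L$ denote $\log(1/\eps)$, up to an additive constant. Without either safeguard, IP-PMM takes $O(nL^2+\sqrt n L^3)$ iterations on any problem for which the initial residual and the initial distance to a KKT point are $O(\sqrt n)$ (Theorem \ref{thm:upper}). This answers the open question, for the variant of the method about which it was asked. Our main result is that the cubic term cannot be improved. For every choice of the parameters, permitted errors force $\Omega(L^3)$ iterations on a family of problems of order three (Theorem \ref{thm:cubic}). If the residual radius of the neighbourhood exceeds an explicit threshold, the same is true of problems that satisfy all the assumptions of \cite{PG} (Theorem \ref{thm:well}). The semi-norm is therefore not needed for polynomial complexity, but it cannot be dropped from a bound that is linear in $L$. Solving the Newton systems exactly does not restore such a bound: for an explicit range of parameters, a family of ill-conditioned problems of order four needs $\Omega(L^{3/2})$ iterations (Theorem \ref{thm:exact}). Keeping the semi-norm while dropping the singular value bound is much worse, and can cost $\Omega(1/\eps)$ iterations with exact directions (Theorem \ref{thm:semi}). In each lower bound the problem depends on $\eps$, while the norms of its data and of a solution stay bounded. The results concern the algorithm analysed in \cite{PG}, and not the heuristics used in its implementations.

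The exponents have a simple origin. While the barrier parameter decreases, the proximal estimates can drift to a distance $R$ from the solution. Errors produce $R=\Theta(L)$, and the barrier alone produces $R=\Theta(\sqrt L)$. On the way back, the eigenvectors of a nearly singular $2\times2$ block have to rotate, and we show that this costs $\Omega(R^3)$ iterations. That errors can accumulate in a proximal method is classical, and is the reason for the summability conditions of \cite{RockPPA}. What we add is the effect of such a drift on the number of Newton steps. Known lower bounds for IPMs, such as those of Todd and Ye \cite{TY} and of Allamigeon et al.\ \cite{ABGJ}, concern non-regularized methods and growth with the dimension. Here the dimension is fixed, and the method makes its own path difficult by moving its estimates. We know of no published lower bound for IP-PMM.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:alg} describes the method with and without the semi-norm. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} collects the conclusions and the questions that remain.

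\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{The Primal-Dual Pair}

Let $\cS^n$ be the space of symmetric matrices of order $n$, with $\langle X,Z\rangle=\Tr(XZ)$. Given a linear map $\A\colon\cS^n\to\mathbb R^m$, $b\in\mathbb R^m$ and $C\in\cS^n$, we consider the problems
\[
\min\{\langle C,X\rangle:\A X=b,\ X\succeq0\},\qquad
\max\{b^\top y:\A^*y+Z=C,\ Z\succeq0\}.
\]
We write $w=(X,y)$, and define the residual
\[
G(w,Z)\coloneqq(C-\A^*y-Z,\ \A X-b).
\]
A \emph{KKT point} is a pair $(w^*,Z^*)$ with $G(w^*,Z^*)=0$, $X^*,Z^*\succeq0$ and $\langle X^*,Z^*\rangle=0$. For any two pairs, the terms containing $\A$ cancel in the identity
\begin{equation}\label{eq:skew}
\langle w-w',\,G(w,Z)-G(w',Z')\rangle=-\langle X-X',\,Z-Z'\rangle .
\end{equation}

\subsection{Norms and Constants}

The Euclidean norm of a vector, a matrix or a tuple is denoted by $\|\cdot\|$; for matrices it is the Frobenius norm. We set $H(B)=(B+B^\top)/2$. If $\A$ is onto, the semi-norm of \cite{PG} is
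\[
\|(D,u)\|_{\cS}\coloneqq\min_{X,y,Z}\{\|(X,Z)\|:\A X=u,\ \A^*y+Z=D\}.
\]
The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters of the algorithm, and on the constants in Assumptions \ref{as:1} and \ref{as:2} when these are invoked. We omit the iteration index when only one iteration is involved.

\section{IP-PMM with and without the Semi-Norm}\label{sec:alg}

The parameters are $\rho>0$, $K_N>0$, $0<\smin\le\sigma_{\max}\le\frac12$ and $\gamma,\gamma_{\cS}\in(0,1)$, where $\gamma$ is called $\gamma_\mu$ in \cite{PG}. Let $K=K_N/\rho^2$, $K_{\cS}=\gamma_{\cS}/\rho$, and
\[
\B_2\coloneqq\{r\in\cS^n\times\mathbb R^m:\|r\|\le K\},\qquad
\B_{\cS}\coloneqq\{r\in\B_2:\|r\|_{\cS}\le K_{\cS}\}.
\]
We describe a method IP-PMM$(\B)$, where $\B$ is one of these sets. The choice $\B_{\cS}$ gives the algorithm of \cite[Section 3]{PG}. The choice $\B_2$ gives the variant without the semi-norm, which is used in \cite[Section 5]{PG}.

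\paragraph{Starting Point.} We take $X_0=Z_0=\rho I$ and any $y_0$, so that $\mu_0=\rho^2$. The proximal estimate $\xi=(\Xi,\lambda)$ starts at $\xi_0=w_0$. We put $g\coloneqq G(w_0,Z_0)/\mu_0$.

\paragraph{Neighbourhood.} For a pair $(w,Z)$ and an estimate $\xi$, let
\[
\mu=\frac{\langle X,Z\rangle}{n},\qquad d=w-\xi-g,\qquad r=\frac{G(w,Z)}{\mu}+d,\qquad W=\frac{Z^{1/2}XZ^{1/2}}{\mu}.
\]
The neighbourhood $\mathcal N(\xi)$ consists of the pairs with $X,Z\succ0$, $\|W-I\|\le\gamma$ and $r\in\B$.

\paragraph{Newton System.} Let $\sigma\in[\smin,\sigma_{\max}]$, and let $e\in\frac{\smin}{4}\B$ be an error. With $U=Z^{1/2}\Delta XZ^{1/2}/\mu$ and $V=Z^{-1/2}\Delta ZZ^{-1/2}$, the direction solves
\begin{align}
\mu^{-1}(-\A^*\Delta y-\Delta Z,\ \A\Delta X)+\Delta w&=(1-\sigma)d-r+e,\label{eq:N1}\\
U+H(WV)&=\sigma I-W.\label{eq:N2}
\end{align}
It is called \emph{exact} if $e=0$. Equivalent forms of the two equations are
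\begin{equation}\label{eq:Nalt}
\frac{G(w+\Delta w,Z+\Delta Z)}{\mu}+\Delta w=e-\sigma d,\qquad
\Delta X+H\big(X(Z+\Delta Z)Z^{-1}\big)=\sigma\mu Z^{-1}.
\end{equation}
In the notation of \cite{PG}, we have $g=(-\bar C,\bar b)/\mu_0$, $r=(-\tilde C,\tilde b)/\mu_0$ and $e=(-\mathsf E_d,\epsilon_p)/\mu$. The system has a unique solution, because by \eqref{eq:skew} a solution of the homogeneous system satisfies $\|\Delta w\|^2=\langle U,V\rangle=-\Tr(WV^2)$.

\paragraph{Algorithm IP-PMM$(\B)$.} For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Choose $\sigma_k$, and compute a direction with some permitted error $e_k$.
\item Call $\alpha\in(0,1]$ \emph{admissible} if the pair $(w_k+\alpha\Delta w_k,Z_k+\alpha\Delta Z_k)$ lies in $\mathcal N(\xi_k)$ and its barrier parameter satisfies $\mu_k(\alpha)\le(1-0.01\alpha)\mu_k$. Move to $(w_{k+1},Z_{k+1})$ with the largest admissible step $\alpha_k$.
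\item If $G(w_{k+1},Z_{k+1})/\mu_{k+1}-g\in\B$, set $\xi_{k+1}=w_{k+1}$. Otherwise set $\xi_{k+1}=\xi_k$.
\end{enumerate}
A largest admissible step can fail to exist only if $\mu_k(\alpha)\to0$ along admissible steps. The limit is then a KKT point, at which we stop. This does not occur in our examples.

Every iterate lies in $\mathcal N(\xi_k)$. We call $k$ an \emph{update index} if $k=0$ or if the test in Step 3 has set $\xi_k=w_k$; in that case $d_k=-g$. Step 2 implies, for $j\le k$,
\begin{equation}\label{eq:time}
\sum_{i=j}^{k-1}\alpha_i\le100\log\frac{\mu_j}{\mu_k},\qquad\sum_{i=0}^{k-1}\frac{\alpha_i}{\mu_i}\le\frac{100}{\mu_k}.
\end{equation}
As in \cite[Theorem 4.12]{PG}, we count the iterations needed to reduce the barrier parameter. We set
\[
N(\eps)\coloneqq\min\{k:\mu_k\le\eps\},\qquad L\coloneqq\log(\mu_0/\eps),
\]
and assume that $L\ge1$.

\section{Convergence Analysis}\label{sec:upper}

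Throughout this section we suppose that a KKT point $(w^*,Z^*)$ exists, and we let
\[
\Gamma\coloneqq\sqrt n+\|g\|+\|w_0-w^*\|.
\]
The two assumptions below are those of \cite{PG}. They are in force only where we say so.

\begin{assumption}\label{as:1}
Both problems are strictly feasible, and some KKT point has norm $O(\sqrt n)$.
\end{assumption}

\begin{assumption}\label{as:2}
The map $\A$ is onto, its $m$ singular values lie between two positive constants, $\|b\|_\infty=O(1)$, and $\|C\|_2=O(\sqrt n)$.
\end{assumption}

The analysis has three steps. Lemma \ref{lem:dir} bounds the Newton direction, and Lemma \ref{lem:step} bounds the step-length in terms of it. Lemma \ref{lem:energy} then bounds a weighted sum of the squared lengths of the directions. Using the worst direction at every iteration instead would lose a factor $L$. We write
\[
\delta\coloneqq\frac{\langle\Delta X,\Delta Z\rangle}{n\mu}=\frac{\langle U,V\rangle}{n},\qquad s\coloneqq\big(n+\|V\|^2+\|\Delta w\|^2\big)^{1/2}.
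\]

\begin{lemma}\label{lem:dir}
For either choice of $\B$, there are constants $c_1,c_2>0$ such that at every iteration
\begin{gather}
\|U\|\le2\sqrt n+2\|V\|,\qquad -n\delta\ge(1-\gamma)\|V\|^2-2\sqrt n\,\|V\|,\label{eq:UV}\\
c_1s^2\le\langle\Delta w,d\rangle+c_2n,\qquad s=O(\sqrt n+\|d\|),\label{eq:s}\\
\|d\|\le\|\xi-w^*\|+\|g\|+\sqrt n+2K.\label{eq:d}
\end{gather}
\end{lemma}

\begin{proof}
The eigenvalues of $W$ lie in $[1-\gamma,1+\gamma]$, and $\|\sigma I-W\|\le2\sqrt n$. Taking norms in \eqref{eq:N2}, and taking its inner product with $V$, gives \eqref{eq:UV}. The inner product of \eqref{eq:N1} with $\Delta w$ is
\[
\|\Delta w\|^2-n\delta=(1-\sigma)\langle\Delta w,d\rangle+\langle\Delta w,e-r\rangle .
\]
Here $\|e-r\|\le2K$ and $\frac12\le1-\sigma\le1$. Hence \eqref{eq:UV} and Young's inequality give the first part of \eqref{eq:s}, which implies the second.

By \eqref{eq:skew}, $\langle w-w^*,G(w,Z)\rangle\ge-n\mu$, that is, $\langle w-w^*,d-r\rangle\le n$. Substituting $w-w^*=(d-r)+(\xi-w^*+g+r)$, we get
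\[
\|d-r\|^2\le n+\|d-r\|\,\big(\|\xi-w^*\|+\|g\|+K\big),
\]
and \eqref{eq:d} follows.
\end{proof}

The trace of \eqref{eq:N2} shows that $\tau(\alpha)\coloneqq\mu(\alpha)/\mu=1-\alpha+\alpha\sigma+\alpha^2\delta$. Let $r(\alpha)$ be the value of $r$ after a step $\alpha$, with $\xi$ unchanged. By \eqref{eq:N1}, the new residual divided by $\mu$ is $r-d+\alpha\big((1-\sigma)d-r+e-\Delta w\big)$. Adding $\tau(\alpha)(d+\alpha\Delta w)$ gives the following identity, which also appears in the proof of \cite[Lemma 4.10]{PG}:
\begin{equation}\label{eq:r}
\tau(\alpha)r(\alpha)=(1-\alpha)r+\alpha e-\alpha^2\phi(\alpha),\qquad
\phi(\alpha)\coloneqq(1-\sigma)\Delta w-\delta\,(d+\alpha\Delta w).
\end{equation}
In the next proof, centrality is handled by the usual argument of \cite{Monteiro,Zhang}.

\begin{lemma}\label{lem:step}
Let $\B=\B_2$, or let $\B=\B_{\cS}$ and let Assumption \ref{as:2} hold. Then
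\[
\alpha_k\,s_k^2\,\big(1+\|d_k\|/n\big)=\Omega(1).
\]
\end{lemma}

\begin{proof}
We show that $\alpha$ is admissible if $\alpha s^2(1+\|d\|/n)$ is below a small constant. By \eqref{eq:UV}, $n|\delta|\le\|U\|\|V\|=O(s^2)$. In particular, $0<\tau(\alpha)\le1-0.01\alpha$.

The matrix $B=(W+\alpha U)(I+\alpha V)$ is similar to $(X+\alpha\Delta X)(Z+\alpha\Delta Z)/\mu$. By \eqref{eq:N2},
\[
\|H(B)-\tau(\alpha)I\|=\big\|(1-\alpha)(W-I)+\alpha^2(H(UV)-\delta I)\big\|\le(1-\alpha)\gamma+O(\alpha^2s^2)\le\gamma\tau(\alpha).
\]
Thus $H(B)\succ0$ and $B$ is non-singular, for this step and for all shorter ones. By continuity, the new matrices are positive definite. Every real square matrix $F$ satisfies $\Tr(F^2)\le\|H(F)\|^2$. With $F=B/\tau(\alpha)-I$, this gives $\|W-I\|\le\gamma$ at the new point.

Let $|\cdot|$ be the norm whose unit ball is $\B$. Our hypothesis gives $|\cdot|=O(\|\cdot\|)$. Since $\alpha\|\Delta w\|\le1$, we have $|\phi(\alpha)|=O(s^2(1+\|d\|/n))$. Hence \eqref{eq:r} yields
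\[
\tau(\alpha)|r(\alpha)|\le1-\alpha+\alpha\sigma/4+\alpha^2|\phi(\alpha)|\le\tau(\alpha).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:energy}
For either choice of $\B$, let $j$ be an update index, let $k\ge j$, and put $a=\sum_{i=j}^{k-1}\alpha_i$. Then
\[
\sum_{i=j}^{k-1}\alpha_is_i^2=O\big(\Gamma^2a+\|d_k\|^2\big),\qquad\|\xi_k-\xi_j\|=O(\Gamma a).
\]
\end{lemma}

\begin{proof}
Denote the sum by $E$, and let $\theta_i=\xi_{i+1}-\xi_i$, so that $d_i+\alpha_i\Delta w_i=d_{i+1}+\theta_i$. If $\theta_i\ne0$, then $d_{i+1}=-g$, and $\theta_i=r_i(\alpha_i)-r_{i+1}$ has norm at most $2K$. In all cases, therefore,
\[
2\alpha_i\langle\Delta w_i,d_i\rangle\le\|d_{i+1}+\theta_i\|^2-\|d_i\|^2\le\|d_{i+1}\|^2-\|d_i\|^2+2(K+\|g\|)\|\theta_i\|.
\]
The successive estimates form a subsequence of the iterates, starting at $w_j$. Hence $\sum\|\theta_i\|\le\sum\alpha_i\|\Delta w_i\|\le\sqrt{aE}$. Summing \eqref{eq:s} with weights $\alpha_i$ gives
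\[
c_1E\le c_2na+\tfrac12\big(\|d_k\|^2-\|g\|^2\big)+(K+\|g\|)\sqrt{aE},
\]
which proves the first bound. For the second, we may replace $k$ by the last update index not exceeding it. The middle term then vanishes, so $E=O(\Gamma^2a)$ and $\|\xi_k-\xi_j\|\le\sqrt{aE}=O(\Gamma a)$.
\end{proof}

We can now bound the number of iterations, with no condition on the rank of $\A$ and no constraint qualification.

\begin{theorem}\label{thm:upper}
If a KKT point exists, then every run of IP-PMM$(\B_2)$ satisfies
\[
N(\eps)=O\big(\Gamma^2L^2+\Gamma^3L^3/n\big),
\]
and the residual $G$ at iteration $N(\eps)$ has norm $O(\Gamma L\eps)$. In particular, if $\Gamma=O(\sqrt n)$, then $N(\eps)=O(nL^2+\sqrt nL^3)$.
\end{theorem}

\begin{proof}
Let $k\ge1$ satisfy $\mu_{k-1}>\eps$, and let $D=\max_{i\le k}\|d_i\|$. By \eqref{eq:time}, $\sum_{i<k}\alpha_i\le1+100L$. Summing Lemma \ref{lem:step} over $i<k$ and applying Lemma \ref{lem:energy} with $j=0$, we get
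\begin{equation}\label{eq:count}
k=O\big((1+D/n)(\Gamma^2L+D^2)\big).
\end{equation}
Lemma \ref{lem:energy} and \eqref{eq:d} give $D=O(\Gamma L)$, which proves the bound on $N(\eps)$. Finally, $\|G(w_k,Z_k)\|\le\mu_k(K+D)$.
\end{proof}

The proof of \cite[Lemma 4.2]{PG} bounds the estimates by an induction that uses only the Euclidean conditions, and that loses $2K$ at each update. Theorem \ref{thm:well} will show that such losses can accumulate, so that argument does not suffice. The complexity theorem of \cite{PG} is nevertheless valid, because the semi-norm allows the standard trace estimate for infeasible IPMs (see \cite{MJ,Zhang}). We include the proof, since this is the bound with which our lower bounds should be compared.

\begin{proposition}\label{prop:both}
Given Assumptions \ref{as:1} and \ref{as:2}, and $\|y_0\|=O(\sqrt n)$, every run of IP-PMM$(\B_{\cS})$ satisfies $\|\xi_k\|=O(n)$ for all $k$, and $N(\eps)=O(nL+n^2)$.
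\end{proposition}

\begin{proof}
Here $\Gamma=O(\sqrt n)$. Let $k$ be an update index, and put $\vartheta=\mu_k/\mu_0$. The semi-norm test provides a pair $(w',Z')$ with $\vartheta G(w',Z')=G(w_k,Z_k)$ and $\|(X'-\rho I,Z'-\rho I)\|\le\gamma_{\cS}\rho$. The pair $(\bar w,\bar Z)=\vartheta(w',Z')+(1-\vartheta)(w^*,Z^*)$ has the same residual as the iterate. By \eqref{eq:skew},
\[
\vartheta(1-\gamma_{\cS})\rho\Tr(X_k+Z_k)\le\langle X_k,\bar Z\rangle+\langle\bar X,Z_k\rangle=n\mu_k+\langle\bar X,\bar Z\rangle=O(\vartheta n).
\]
So $X_k$, $Z_k$ and hence $\A^*y_k$ have norm $O(n)$, and Assumption \ref{as:2} gives $\|y_k\|=O(n)$. Now $D=O(n)$ by \eqref{eq:d}, and \eqref{eq:count} holds as before.
\end{proof}

\section{Lower Bounds on the Number of Iterations}\label{sec:lower}

Each example below is a family of problems of order at most four, indexed by $\eps\to0$, with $y_0=0$ and $\Gamma=O(1)$. Terms $o(1)$ refer to this limit, and are uniform over the iterations and the choices of $\sigma_k$ under consideration. The data and the errors are block diagonal. Since the Newton direction is unique, so are the iterates.

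Lemmas \ref{lem:clock}--\ref{lem:rot} provide the common tools. We then prove the two cubic bounds, the bound for exact directions, and the bound for the method with the semi-norm, in this order.

\subsection{Counting the Iterations in a Window}

The last block of every example is a scalar $x_c$ with zero cost, which appears only in the last constraint, $x_c=\rho$. We call this block the \emph{clock}, and denote its multiplier and dual slack by $y_c$ and $z_c$. All our errors vanish in the components of $x_c$ and $y_c$.

\begin{lemma}\label{lem:clock}
At every iteration $x_c=\rho$ and $y_c=0$, and $\nu_k\coloneqq\rho z_{c,k}$ satisfies
\begin{equation}\label{eq:nu}
\nu_0=\mu_0,\qquad\nu_{k+1}=(1-\alpha_k)\nu_k+\alpha_k\sigma_k\mu_k,\qquad|\nu_k/\mu_k-1|\le\gamma.
\end{equation}
Moreover, with $c_0=\frac{\smin(1-\gamma)}{2(1+\gamma)}$, we have for $j\le k$
\begin{equation}\label{eq:clock}
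\mu_{k+1}\ge c_0\mu_k,\qquad
\log\frac{\mu_j}{\mu_k}\le\log\frac{1+\gamma}{1-\gamma}+\Big(\log\frac2{\smin}\Big)\sum_{i=j}^{k-1}\alpha_i.
\end{equation}
\end{lemma}

\begin{proof}
By induction, the equations of the clock in \eqref{eq:Nalt} are solved by $\Delta x_c=\Delta y_c=0$ and $z_c+\Delta z_c=\sigma\mu/\rho$. The number $\nu_k/\mu_k$ is a diagonal entry of $W_k$. This proves \eqref{eq:nu}. It follows that $\nu_{k+1}/\nu_k\ge1-\alpha_k+\alpha_k\smin/2\ge(\smin/2)^{\alpha_k}$, which gives \eqref{eq:clock}. The argument applies to every admissible step, so a largest one exists.
\end{proof}

Fix $M=\frac{3(1+\gamma)}{c_0(1-\gamma)}$. For $\bar\mu<\mu_0$, we define the \emph{window}
\[
\I=\I(\bar\mu)\coloneqq\{k:\bar\mu/M<\mu_k\le\bar\mu\}.
\]
Since we seek lower bounds on $|\I|$, we may suppose that $\I$ is finite. Let $\I^+$ consist of $\I$ and the index that follows it. By \eqref{eq:clock}, $\mu_k>c_0\bar\mu$ at the first index of $\I$, and $\mu_k>c_0\bar\mu/M$ on $\I^+$. Hence \eqref{eq:time} and \eqref{eq:clock} give $\sum_{k\in\I}\alpha_k=\Theta(1)$.

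\begin{lemma}\label{lem:count}
Let $\I$ be a window.
\begin{enumerate}
\item[\textnormal{(a)}] Suppose that $\I$ contains no update index. Let $\ell$ be a linear functional with $|\ell|\le1$ on $\B$, such that $\ell(\phi_k(\alpha_k))\ge\Lambda>0$ for all $k\in\I$. Then $|\I|=\Omega(\Lambda)$.
\item[\textnormal{(b)}] Let $R\to\infty$ as $\eps\to0$. Suppose that $\|d_k\|=O(R)$ and $\|V_k\|=\Omega(R)$ on $\I$, and that a fixed unit vector $u$ satisfies $\langle u,d_k\rangle=\Omega(R)$ on $\I^+$. Then $|\I|=\Omega(R^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\tau_k=\mu_{k+1}/\mu_k$, identity \eqref{eq:r} gives
\[
\Lambda\alpha_k^2\le\ell(r_k)-\ell(r_k(\alpha_k))+2\alpha_k+(1-\tau_k).
\]
We have $r_k(\alpha_k)=r_{k+1}$ whenever $k+1\in\I$, so the first two terms telescope. Also $\sum_{\I}(1-\tau_k)\le\log(M/c_0)$. Thus $\sum_{\I}\alpha_k^2=O(1/\Lambda)$, and the claim follows from $(\sum_{\I}\alpha_k)^2\le|\I|\sum_{\I}\alpha_k^2$.

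(b) Since $\|g\|=O(1)$, the set $\I^+$ contains no update index. Hence $\phi_k(\alpha_k)=(1-\sigma_k)\Delta w_k-\delta_kd_{k+1}$ on $\I$. Lemma \ref{lem:dir} gives $\|\Delta w_k\|=O(R)$ and $-\delta_k=\Omega(R^2)$. Part (a) now applies with $\ell=\langle u,\cdot\rangle/K$ and $\Lambda=\Omega(R^3)$.
\end{proof}

The first three examples have a leading block of order two, which we mark by the superscript $\circ$. We verify the hypotheses of part (b) by compactness. We take any sequence of iterations with $\eps\to0$ and $k\in\I^+$, show that the following quantities are bounded, and pass to a subsequence along which $\sigma_k\to\sigma$ and
\begin{equation}\label{eq:lim}
\frac{X^\circ}{R}\to\hat X,\qquad\frac{Z^\circ}{\mu R}\to\hat Z,\qquad\frac{\Delta X^\circ}{R}\to\dot X,\qquad\frac{\Delta Z^\circ}{\mu R}\to\dot Z.
\end{equation}
Since $\langle X^\circ,Z^\circ\rangle\le n\mu$, we have $\hat X,\hat Z\succeq0$ and $\hat X\hat Z=0$. Thus $\hat X$ and $\hat Z$ are the positive and negative parts of $\hat X-\hat Z$. The next lemma says that a direction with $\|V\|=o(R)$ cannot rotate their eigenvectors.

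\begin{lemma}\label{lem:rot}
If $\hat X\ne0$, $\hat Z\ne0$ and $\|V\|=o(R)$ along the subsequence, then $\dot X$ is a multiple of $\hat X$, and $\dot Z$ is a multiple of $\hat Z$.
\end{lemma}

\begin{proof}
Let $z_1\ge z_2$ be the eigenvalues of $Z^\circ/\mu$. Then $z_1=\Theta(R)$ and $z_2\le n/\Tr X^\circ=O(1/R)$. In the corresponding eigenbasis, the $(i,j)$ entry of $\Delta Z^\circ/\mu$ has modulus at most $\sqrt{z_iz_j}\,\|V\|$. This is $o(R)$ unless $i=j=1$, which proves the claim for $\dot Z$. The same argument applies to $\dot X$, because by \eqref{eq:UV}
\[
\|X^{-1/2}\Delta XX^{-1/2}\|=\|W^{-1/2}UW^{-1/2}\|\le\|U\|/(1-\gamma)=o(R).\qedhere
\]
\end{proof}

\subsection{Inexact Directions}

Let $\eta=\sqrt\eps$. Our first example has $n=3$ and $m=1$:
\begin{equation}\label{ex:1}\tag{E1}
\min\ \eta\langle C_0,X^\circ\rangle\quad\text{s.t.}\quad x_c=\rho,\ \ X\succeq0,
\qquad\text{where } C_0=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
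\end{equation}
The points $X=\rho I$ and $y=-1$ are strictly feasible, and $(\diag(0,0,\rho),0,C)$ is a KKT point. The only singular value of $\A$ is $1$. Hence Assumptions \ref{as:1} and \ref{as:2} hold, with constants independent of $\eps$.

\begin{theorem}\label{thm:well}
Let $K_N>4\rho$ and $\sigma_k=\smin$ for all $k$. There are permitted errors for which IP-PMM$(\B_2)$, applied to \eqref{ex:1}, has $N(\eps)=\Omega(L^3)$.
\end{theorem}

\begin{proof}
Write $\sigma=\smin$ and $J=\diag(1,0)$, and let $h>0$ be a small constant.

\emph{The drift.} While $\mu_k>\eta L$, we take $\Delta X=\diag(h,0,0)$ and $\Delta y=0$, and we let \eqref{eq:Nalt} define $\Delta Z$ and $e$. We claim that $e$ is permitted, that the full step is taken, and that the estimate is updated.

Suppose by induction that $k$ is an update index, that $Z$ is diagonal, and that $X=\diag(x,\rho,\rho)$ with $x=\rho+kh$. Then
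\[
Z+\Delta Z=\mu\diag\Big(\frac{\sigma-W_{11}h/x}{x},\ \frac\sigma\rho,\ \frac\sigma\rho\Big).
\]
After a full step, the complementarity products are $\mu(\sigma+O(h))$, $\mu\sigma$ and $\mu\sigma$. For small $h$, the conditions on positivity, on centrality and on the decrease of $\mu$ therefore hold. Since $-d=g=(C/\mu_0-I/\rho,\,0)$, the error is supported on the leading block, where it equals
\[
\sigma(1/\rho-1/x)J+O(h)+o(1).
\]
As $K>4/\rho$, its norm is at most $\sigma K/4$ when $h$ and $\eps$ are small. The vector tested in Step 3 is $(e-\Delta w+\sigma g)/\tau(1)-g=e/\sigma+O(h)$, and $r(1)$ differs from it by $\Delta w$. Both lie in $\B_2$, which proves the claim.

Let $j$ be the first index with $\mu_j\le\eta L$, and let $R=jh$. Then $R=\Theta(L)$ and $\Xi_j^\circ=RJ+O(1)$. From now on we take $e_k=0$.

\emph{The return.} Consider the window with $\bar\mu=2M\eta/(c_0R)$. For small $\eps$, it lies after $j$ and before $N(\eps)$. On $\I^+$, the number $t=\eta/(R\mu_k)$ lies in $[c_0/(2M),\frac12]$. By \eqref{eq:time} and Lemma \ref{lem:energy}, $\|\xi_k-\xi_j\|=O(\log L)=o(R)$. By Lemma \ref{lem:dir}, $d_k$, $w_k$ and $\Delta w_k$ are $O(R)$. The leading blocks of the relation $r_k=O(1)$ and of \eqref{eq:N1} now show that the quantities in \eqref{eq:lim} are bounded. Letting $t$ converge as well, they give
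\begin{equation}\label{eq:lim1}
\hat X-\hat Z=J-tC_0,\qquad\dot X-\dot Z=(1-\sigma)(\hat X-J).
\end{equation}
Since $\det(J-tC_0)=3t^2-2t<0$, both $\hat X$ and $\hat Z$ are non-zero. Since $C_0\succeq I$, the largest eigenvalue of $\hat X$ is at most $1-t$. Let $u$ equal $-J$ on the leading block and vanish elsewhere. Then $\langle u,d_k\rangle/R\to1-\hat X_{11}\ge t$, so $\langle u,d_k\rangle=\Omega(R)$ on $\I^+$.

Suppose that $\|V_k\|=o(R)$ along some subsequence. By Lemma \ref{lem:rot} and \eqref{eq:lim1}, both $J$ and $C_0$ are then linear combinations of the commuting matrices $\hat X$ and $\hat Z$. But $J$ and $C_0$ do not commute. Hence $\|V_k\|=\Omega(R)$, and Lemma \ref{lem:count}(b) completes the proof.
\end{proof}

\begin{remark}
In \eqref{ex:1} we have $\|\cdot\|_{\cS}\le\|\cdot\|$, so $\B_{\cS}=\B_2$ when $K_N=\gamma_{\cS}\rho$. Consequently, the range $\gamma_{\cS}<1$ in \textnormal{\cite[Theorem 4.12]{PG}} and in Proposition \ref{prop:both} cannot be enlarged to include any $\gamma_{\cS}>4$.
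\end{remark}

If the constraints are ill-conditioned, arbitrarily small errors can move the dual estimate, and no restriction on $K_N$ is needed. Let $f=(1,0)^\top$ and
\[
A_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad A_2=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad
\A_0X^\circ=\begin{bmatrix}\langle A_1,X^\circ\rangle\\\langle A_2,X^\circ\rangle\end{bmatrix},\quad
Q=\A_0\A_0^*=\begin{bmatrix}2&2\\2&4\end{bmatrix}.
\]
Note that $\A_0I=0$, that $Q\succ0$, and that $f$ is not an eigenvector of $Q$. With $\eta=\sqrt\eps$, $\kappa=L^{-2}$ and $v_0=L^{1/4}$, we consider two problems:
\begin{alignat}{2}
&\min\ \eta\Tr X^\circ&\quad&\text{s.t.}\quad\eta\A_0X^\circ=0,\ \ x_c=\rho,\ \ X\succeq0,\label{ex:2}\tag{E2}\\
&\min\ \eta\Tr X^\circ+\kappa v_0x&&\text{s.t.}\quad\eta\A_0X^\circ-\kappa xf=0,\ \ x_c=\rho,\ \ X\succeq0.\label{ex:3}\tag{E3}
\end{alignat}
The first has order three. The second has one more scalar block $x$, with dual slack $z$, and will be used for exact directions.

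In both problems $y=(0,0,-1)$ is strictly dual feasible. Strictly primal feasible points are given by $X^\circ=I$ for \eqref{ex:2}, and by $X^\circ=\left[\begin{smallmatrix}3&-1\\-1&1\end{smallmatrix}\right]$, $x=2\eta/\kappa$ for \eqref{ex:3}. A KKT point is $X^*=\diag(0,\dots,0,\rho)$, $y^*=0$, $Z^*=C$. The map $\A$ is onto, and its largest singular value is $1$ for small $\eps$. Thus Assumptions \ref{as:1} and \ref{as:2} hold, except for the lower bound on the singular values.

\begin{lemma}\label{lem:return}
Apply IP-PMM$(\B_2)$ to \eqref{ex:2} or \eqref{ex:3}, and let $j$ be the first index with $\mu_j\le\eta L^3$. Suppose that $j$ is an update index, that the first multiplier $y_1$ equals $R=\Omega(\sqrt L)$ at this index, and that all other components of $w_j$ are $O(1)$. If $e_k=0$ for $k\ge j$, then $N(\eps)=\Omega(R^3)$.
\end{lemma}

\begin{proof}
We use the window $\I(\eta)$, which lies after $j$ and before $N(\eps)$. On $\I^+$ we have $t=\eta/\mu_k\in[1,M/c_0]$. As in the previous proof, $\|\xi_k-\xi_j\|=O(\log L)=o(R)$, and $d_k$, $w_k$, $\Delta w_k$ and $U_k$ are $O(R)$.

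The relation $r_k=O(1)$ shows that $Z^\circ/(\mu R)$ and $\kappa x/(\mu R)$ are bounded. We pass to a subsequence along which $t$, $\sigma_k$ and the first two quantities in \eqref{eq:lim} converge, $(y_1,y_2)/R\to\hat y$, and $\kappa x/(\mu R)\to\hat x\ge0$. For \eqref{ex:2} we put $\hat x=0$. The same relation gives
\[
\hat X-\hat Z=t\A_0^*\hat y,\qquad t\A_0\hat X+\hat y=(1+\hat x)f.
\]
The matrix $\hat X-\hat Z$ has order two and trace zero, so $\hat X+\hat Z$ is a multiple of $I$. Therefore
\[
\A_0\hat X=\tfrac t2Q\hat y,\qquad\hat y=(1+\hat x)\big(I+\tfrac{t^2}2Q\big)^{-1}f.
\]
In particular, $\hat y_1>0$, $\Tr\hat X=\Tr\hat Z>0$, and $\hat y$ is not an eigenvector of $Q$.

For \eqref{ex:3}, the $x$-component of $r_k=O(1)$ reads $z/\kappa=v_0+y_1+O(R\mu/\kappa)=R(\hat y_1+o(1))$. Since $xz\le2\mu$ and $z|\Delta x|\le\mu\|U\|$, we obtain $\kappa x/\mu=O(1/R)$ and $\kappa\Delta x/\mu=O(1)$. So $\hat x=0$, and $\Delta x$ disappears from the limit of the constraint equations. For both problems, let $u$ be minus the coordinate vector of $y_1$. Then $\langle u,d_k\rangle/R\to1-\hat y_1$, which is bounded away from zero because $t\ge1$ and $Q\succ0$.

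Equation \eqref{eq:N1} shows that the remaining quantities in \eqref{eq:lim} are bounded. Along a further subsequence, with $(\Delta y_1,\Delta y_2)/R\to\dot y$, it gives
\[
\dot X-\dot Z-t\A_0^*\dot y=(1-\sigma)\hat X,\qquad t\A_0\dot X+\dot y=-(1-\sigma)t\A_0\hat X.
\]
Suppose that $\|V_k\|=o(R)$. By Lemma \ref{lem:rot}, $\dot X=\beta\hat X$ and $\dot Z=\beta'\hat Z$ for some scalars $\beta,\beta'$. The trace of the first equation gives $\beta'=\beta-(1-\sigma)$. That equation then becomes $t\A_0^*\dot y=\beta'(\hat X-\hat Z)$, so $\dot y=\beta'\hat y$. The second equation now reads
\[
\big(\beta-(1-\sigma)\big)\,\hat y+\big(\beta+(1-\sigma)\big)\tfrac{t^2}2\,Q\hat y=0.
\]
The vectors $\hat y$ and $Q\hat y$ are independent, so $\sigma=1$, a contradiction. Hence $\|V_k\|=\Omega(R)$, and Lemma \ref{lem:count}(b) applies.
\end{proof}

\begin{theorem}\label{thm:cubic}
For every choice of the parameters and of the sequence $\{\sigma_k\}$, there are permitted errors for which IP-PMM$(\B_2)$, applied to \eqref{ex:2}, has $N(\eps)=\Theta(L^3)$. In particular, the exponent of $L$ in Theorem \ref{thm:upper} is optimal, already for $n=3$ and $\Gamma=O(1)$.
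\end{theorem}

\begin{proof}
Let $h=\smin K/8$. While $\mu_k>\eta L^3$, take $\Delta X=0$, $\Delta y=(h,0,0)$ and $\Delta Z=(\sigma_k-1)Z_k$. Suppose by induction that $k$ is an update index, that all previous steps were full, and that $X_k=\rho I$, $Z_k=(\mu_k/\rho)I$ and $y_k=(kh,0,0)$. Then $k=O(L)$, equation \eqref{eq:N2} holds, and the full step gives $W=I$ and $\mu_k(1)=\sigma_k\mu_k$. After this step, the vector tested in Step 3 is
\[
p=\Big(\frac{C-\A^*(y_k+\Delta y)}{\sigma_k\mu_k}-\frac{C}{\mu_0},\ 0\Big)=O\Big(\frac{\eta L}{\mu_k}\Big)=o(1).
\]
Moreover $r_k(1)=p+\Delta w$, and \eqref{eq:Nalt} holds with $e_k=\sigma_kp+\Delta w$. So the error is permitted, the full step is admissible, and the estimate is updated.

The hypotheses of Lemma \ref{lem:return} therefore hold with $R=jh=\Theta(L)$, if we use exact directions from index $j$ on. The matching upper bound is Theorem \ref{thm:upper}.
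\end{proof}

\subsection{Exact Directions}

In \eqref{ex:3}, the barrier term of the dual slack $z$ takes over the role of the errors. It pushes $y_1$ outwards at a speed of order $1/(v_0+y_1)$.

\begin{theorem}\label{thm:exact}
Let $\gamma\le\frac12$ and $K_N\ge6\rho+8\rho^3/\smin$. For every sequence $\{\sigma_k\}$, IP-PMM$(\B_2)$ with exact directions, applied to \eqref{ex:3}, has $N(\eps)=\Omega(L^{3/2})$.
\end{theorem}

\begin{proof}
Let $j$ be as in Lemma \ref{lem:return}, and write $v=v_0+y_1$ and $P=X^\circ-\rho I$. We prove by induction that every $k\le j$ is an update index, and that
\begin{equation}\label{eq:ind}
\|P_k\|\le1/L,\qquad x_k\le4\rho,\qquad v_k\ge v_0/2.
\end{equation}
This is true for $k=0$. Suppose that it holds for the indices $0,\dots,k$, where $k<j$. At these indices $d=-g$. Hence $\Delta w=O(1)$ by Lemma \ref{lem:dir}, and $w=O(L)$ by Lemma \ref{lem:energy}. The first equation in \eqref{eq:Nalt} gives
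\begin{align}
(Z^\circ+\Delta Z^\circ)/\mu&=\sigma I/\rho+\Delta X^\circ+O(\eta L/\mu),\label{eq:e1}\\
(z+\Delta z)/\mu&=\sigma/\rho+\Delta x+\kappa(v+\Delta y_1)/\mu-\sigma\kappa v_0/\mu_0,\label{eq:e2}\\
\Delta y_1&=\kappa(x+\Delta x)/\mu-\sigma\kappa/\rho+O(\eta L/\mu),\qquad\Delta y_2=O(\eta L/\mu).\label{eq:e3}
\end{align}
By \eqref{eq:time} and \eqref{eq:clock}, $\sum_{i\le k}\alpha_i\eta L/\mu_i=O(L^{-2})$. In particular, $y_2=o(1)$.

\textbf{Step 1: the leading block.} Define $\mathcal M(B)=H(B\,\mu(Z^\circ)^{-1})$ on $\cS^2$. We have $X^\circ/(1+\gamma)\preceq\mu(Z^\circ)^{-1}\preceq X^\circ/(1-\gamma)$ and $\|P\|\le\rho/2$. Hence $\mathcal M$ is self-adjoint, with spectrum in $[\rho/3,3\rho]$. Substituting \eqref{eq:e1} into the second equation in \eqref{eq:Nalt} gives
\[
(\mathrm{Id}+\rho\mathcal M)\Delta X^\circ=-\tfrac\sigma\rho\mathcal MP+O\big(\|P\|\|\Delta X^\circ\|+\eta L/\mu\big).
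\]
Thus $\Delta X^\circ=-\mathcal TP+O(\|P\|^2+\eta L/\mu)$, where $\mathcal T=\frac\sigma\rho(\mathrm{Id}+\rho\mathcal M)^{-1}\mathcal M$ is self-adjoint, with spectrum in $[c,\frac32]$ for a constant $c\in(0,\frac12]$. The operator norm of $\mathrm{Id}-\alpha\mathcal T$ is at most $1-c\alpha$ for $\alpha\in[0,1]$. For small $\eps$ this absorbs the term $\|P\|^2$, and we get $\|P_{i+1}\|\le\|P_i\|+O(\alpha_i\eta L/\mu_i)$ for $i\le k$. Therefore $\|P_{k+1}\|=O(L^{-2})$, which is less than $1/L$.

\textbf{Step 2: the scalar $x$.} For this block, \eqref{eq:N2} reads $z\Delta x+x(z+\Delta z)=\sigma\mu$. We have $v+\Delta y_1>0$ and $\kappa v_0\to0$, so \eqref{eq:e2} gives
\[
\Big(1+\frac z{\mu x}\Big)\Delta x\le\sigma\Big(\frac1x-\frac1{2\rho}\Big).
\]
If $x\ge2\rho$, then $\Delta x\le0$. Otherwise $\Delta x\le\sigma\mu/z\le\sigma x/(1-\gamma)\le x$. In both cases $x_{k+1}\le4\rho$.

\textbf{Step 3: the multiplier $y_1$.} If $\mu>\kappa$, then \eqref{eq:e3} gives $\Delta y_1=O(\kappa/\mu)$. By \eqref{eq:time} and \eqref{eq:clock}, all such iterations together change $v$ by $O(1)$.

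If $\mu\le\kappa$, then $r=O(1)$ gives $z=\kappa v+O(\mu)=\kappa(v+O(1))$, and \eqref{eq:N1} gives $\Delta z=\kappa\Delta y_1+O(\mu)=O(\kappa)$. Since $xz\le2\mu$,
\[
x+\Delta x=\frac{\sigma\mu-x\Delta z}{z}=\frac\mu z\big(\sigma+O(1/v)\big).
\]
As $v\to\infty$ and $v=O(L)$, equation \eqref{eq:e3} becomes
\begin{equation}\label{eq:push}
\Delta y_1=\frac{\sigma+o(1)}{v}>0.
\end{equation}
Hence $v_{k+1}\ge v_0-O(1)\ge v_0/2$. This establishes \eqref{eq:ind} at index $k+1$.

\textbf{Step 4: the update test.} Let $G^x=\kappa v-z$ and $g^x$ be the $x$-components of $G$ and $g$, so that $|g^x|\le1/\rho$ for small $\eps$. For $i\le k$, equation \eqref{eq:Nalt} gives
\[
G^x_{i+1}=(1-\alpha_i)G^x_i+\alpha_i\sigma_i\mu_ig^x-\mu_i(x_{i+1}-x_i).
\]
Put $q_i=G_i^x-\nu_ig^x+\mu_ix_i$. By \eqref{eq:nu}, $q_0=\mu_0x_0$ and
\[
q_{i+1}=(1-\alpha_i)q_i+\alpha_i\mu_ix_i-(\mu_i-\mu_{i+1})x_{i+1}.
\]
Since $0\le x_i\le4\rho$, comparison with \eqref{eq:nu} gives $q_i\le4\rho\nu_i/\smin$. The sequence $4\rho\mu_i-q_i$ satisfies the same recurrence with $4\rho-x_i$ in place of $x_i$, and hence the same bound. Thus $|q_{k+1}|\le4\rho\nu_{k+1}/\smin\le6\rho\mu_{k+1}/\smin$, and at index $k+1$
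\[
|G^x/\mu-g^x|\le6\rho/\smin+4\rho+1/\rho\le8\rho/\smin+1/\rho.
\]
We bound the other components of $G/\mu-g$ at this index. Those of the three constraints are $o(1)$, because $\kappa x/\mu=(xz+xG^x)/(\mu v)=O(1/v)$. The leading block is $I/\rho-Z^\circ/\mu+o(1)$, which has norm at most $1/\rho$ by Step 1 and $\gamma\le\frac12$. The component of $x_c$ is at most $1/\rho$ in modulus, by \eqref{eq:nu}. Altogether,
\[
\|G/\mu-g\|\le8\rho/\smin+3/\rho+o(1)\le K.
\]
So $k+1$ is an update index, and the induction is complete.

For the iterations with $\eta L^3<\mu_i\le\kappa$, equation \eqref{eq:push} gives $v_{i+1}^2-v_i^2=\Theta(\alpha_i)$. Their step-lengths sum to $\Theta(L)$, by \eqref{eq:time} and \eqref{eq:clock}. Hence $v_j=\Theta(\sqrt L)$, and Lemma \ref{lem:return} applies with $R=v_j-v_0=\Theta(\sqrt L)$.
\end{proof}

\subsection{Keeping the Semi-Norm}

One might hope to avoid these examples by keeping the semi-norm. However, it magnifies residuals in the directions of small singular values, and the steps become much shorter. Consider the following problem of order two, with diagonal entries $x$ and $x_c$:
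\begin{equation}\label{ex:4}\tag{E4}
\min\ 0\quad\text{s.t.}\quad\eta x=2\eta\rho,\ \ x_c=\rho,\ \ X\succeq0.
\end{equation}
The point $(\diag(2\rho,\rho),0,0)$ is a KKT point, and $y=(-1,-1)$ is strictly dual feasible. The singular values of $\A$ are $1$ and $\eta$. Again, Assumptions \ref{as:1} and \ref{as:2} hold except for the lower bound on the singular values.

\begin{theorem}\label{thm:semi}
For every choice of the parameters there is a constant $p>0$ with the following property. For every sequence $\{\sigma_k\}$, IP-PMM$(\B_{\cS})$ with exact directions, applied to \eqref{ex:4} with $\eta=\eps^p$, has $N(\eps)=\Omega(1/\eps)$.
\end{theorem}

\begin{proof}
While $\mu_k>\eps$, Lemmas \ref{lem:dir} and \ref{lem:energy} give $w_k,\Delta w_k=O(L)$, with constants independent of $p$. Let $\Xi^x$ be the $x$-component of the estimate, which is the current or an earlier value of $x$. Eliminating $\Delta z$ from \eqref{eq:Nalt} gives
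\[
\Big(1+\frac z{\mu x}\Big)\Delta x=\sigma\Big(\frac1x-\frac1\rho\Big)-\sigma(x-\Xi^x)+\frac{\eta(y_1+\Delta y_1)}\mu.
\]
Put $\zeta_k=\max_{i\le k}|x_i-\rho|+\eta L/\eps$. As long as $\zeta_k\le\rho/2$, we have $\Delta x_k=O(\zeta_k)$ and $\zeta_{k+1}\le(1+O(\alpha_k))\zeta_k$. By \eqref{eq:time}, $\zeta_k\le\eta L\eps^{-1}\exp(O(L))$, which is $o(1)$ if $p$ is large enough. Hence $x_k=\rho+o(1)$ for $k\le N(\eps)$. For $k<N(\eps)$ we also have $\Delta x=o(1)$ and, by \eqref{eq:N2}, $\Delta z=O(\mu)$. Therefore $\delta=\Delta x\Delta z/(2\mu)=o(1)$.

Define $\ell(D,u)=u_1/(\eta K_{\cS})$. Since $\|(D,u)\|_{\cS}\ge|u_1|/\eta$, we have $|\ell|\le1$ on $\B_{\cS}$. Take $\I=\I(M\eps)$. On $\I^+$,
\[
\ell(d_k)=\ell(r_k)+\frac{2\rho-x_k}{K_{\cS}\mu_k}=\frac{\rho+o(1)}{K_{\cS}\mu_k}=\Theta(1/\eps).
\]
As $\ell(g)=O(1)$, the set $\I^+$ contains no update index. On $\I$, equation \eqref{eq:N1} gives
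\[
\ell(\Delta w_k)=(1-\sigma_k)\ell(d_k)-\ell(r_k)-\frac{\Delta x_k}{K_{\cS}\mu_k}=\Omega(1/\eps).
\]
Hence $\ell(\phi_k(\alpha_k))=(1-\sigma_k)\ell(\Delta w_k)-\delta_k\ell(d_{k+1})=\Omega(1/\eps)$, and Lemma \ref{lem:count}(a) applies.
\end{proof}

\begin{remark}\label{rem:fix}
There is a cheaper safeguard than the semi-norm. In IP-PMM$(\B_2)$, refuse any update that would take the estimate farther than a prescribed distance $\Gamma_0$ from $w_0$. The lemmas of Section \ref{sec:upper} are unaffected, since they never require an update to be made. If a KKT point exists and $\Gamma,\Gamma_0=O(\sqrt n)$, then $D=O(\sqrt n)$, and \eqref{eq:count} gives $N(\eps)=O(nL)$, whatever the rank of $\A$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that neither safeguard in the analysis of IP-PMM can simply be removed without losing the linear dependence on $\log(1/\eps)$. With the semi-norm but without the singular value bound, the method is not polynomial in $\log(1/\eps)$. With neither, it is polynomial whenever a KKT point exists and $\Gamma$ is polynomial in $n$, and the worst-case exponent of $\log(1/\eps)$ over all permitted errors is exactly three. The cubic growth is caused by the drift of the proximal estimates, and it disappears when they are confined to a ball.

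Two questions remain open. For exact directions, and for the parameters of Theorem \ref{thm:exact}, we only know that the worst-case exponent lies between $3/2$ and $3$. We have also not determined the optimal dependence on $n$ in Theorem \ref{thm:upper}.

\end{document}
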